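\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Necessary and sufficient conditions for the identifiability of interconnected loops under a local planarity condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The excitation and measurement patterns (EMPs) that make a single loop generically identifiable are known. This Letter extends that characterization to networks with any number of loops, which may share nodes and edges, provided that certain subgraphs, called cells, satisfy a planarity condition. The class contains all networks without parallel paths, all orientations of cactus graphs, and all loops with non-crossing chords in which no node both sends and receives a chord. The conditions are necessary and sufficient, involve only the graph and the EMP, and can be checked in polynomial time.
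\end{abstract}

\section{Introduction}\label{intro}

A dynamical network is a collection of signals, the nodes, linked by transfer functions along the edges of a directed graph \cite{GW,VdH}. Some nodes are excited and some are measured, and this choice is the Excitation and Measurement Pattern (EMP). An EMP is valid if all transfer functions can generically be recovered from the resulting data. We begin with a short account of what is known about valid EMPs.

When all nodes are excited, or all are measured, validity is characterized by vertex-disjoint paths \cite{HGB}. Partial excitation combined with partial measurement was taken up in \cite{BGH}, where it was shown that every node must be excited or measured, and where the case of trees was solved. The case of a single loop was solved by Mapurunga, Gevers and Bazanella \cite{MGB}, and also by Cheng, Shi, Lestas and Van den Hof \cite{Cheng}. According to the main theorem of \cite{MGB}, an EMP that involves all nodes of a loop is valid exactly when some node is both excited and measured, or at least two edges lead from a measured node to an excited node.

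Other work has given necessary conditions and, separately, sufficient conditions for acyclic networks \cite{ChengDAG,MGBDAG}, and conditions under which a valid EMP remains valid when a subnetwork is embedded in a larger one \cite{MGBemb}. For arbitrary graphs, \emph{local} identifiability is decided by a rank test \cite{LH}, and a combinatorial characterization exists for the class of separable networks \cite{LHsep}. The rank test does not settle validity in general, since local identifiability does not imply global identifiability \cite{Hansson}. To our knowledge, no exact graph criterion for general EMPs has been available even for loops joined at common nodes.

This Letter gives such a criterion for a class of networks that may contain both overlapping loops and parallel paths. We first show that any network splits into \emph{cells}, which interact in only two ways. A cell inherits excitations and measurements from the rest of the network. In addition, a node that is both excited and measured supplies one extra equation, which only one of its cells can use.

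For networks without parallel paths, this yields a rule that can be applied by inspection. Apart from the elementary necessary conditions, each loop must either have two edges from a measured to an excited node, counting inherited roles, or be given a node of its own that is both excited and measured. The results on trees and single loops are special cases. Our main theorem covers all networks whose cells are \emph{flat}, a planarity condition defined in Section~\ref{flat}. The count of two edges is then replaced by a condition on zig-zag walks in a drawing of the cell. On this class, local and global identifiability coincide.

The zig-zag condition is due to Postnikov \cite{Post}, who introduced it in the study of totally nonnegative Grassmannians, and we use his theory as developed in \cite{MS,Speyer,FWZ}. What is new here is the reduction to cells, the translation of a cell into his setting, and the resulting criteria. The theorem on networks without parallel paths does not depend on that theory.

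Section~\ref{setting} states the problem and reduces it to the cells. Section~\ref{NSC} contains the necessary and sufficient conditions, followed by a test, a result on minimal EMPs and examples. Section~\ref{concl} concludes.

\section{Identification of interconnected loops}\label{setting}

The results of this section hold for every network topology.

\subsection{The network model and its identifiability}

We consider the network model
\begin{equation}
w(t)=G(z)w(t)+Br(t),\qquad y(t)=Cw(t).
\end{equation}
Its graph is known, has node set $\cW$, $|\cW|=n$, and edge set $\cE$, and has no self-loops or isolated nodes. Each edge $j\to i$ carries an unknown transfer function $G_{ij}(z)$, and the other entries of $G$ are zero. The binary matrices $B$ and $C$ select the set $\cB$ of excited nodes and the set $\cC$ of measured nodes. The data determine
\begin{equation}
M=CTB,\qquad T=(I-G)^{-1}.
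\end{equation}
A \emph{path} is directed, repeats no node, and may have length zero. A \emph{loop} is a directed cycle. If there is a path from $j$ to $i$, then $j$ is an \emph{ancestor} of $i$ and $i$ is a \emph{descendant} of $j$.

We use the definition of \cite{HGB,MGB}. The network is \emph{generically identifiable} if, for every parametrization of the $G_{ij}(z)$ as proper rational functions with free gains and coefficients, and for all parameters outside a set of measure zero, no other network matrix consistent with the graph gives the same $M(z)$.

It is convenient to regard the $G_{ij}$ as indeterminates, so that the entries of $M$ form a list of rational functions. Complex coefficients are allowed throughout. Two lists are \emph{equivalent} if each member of either is a rational function of the members of the other. The \emph{rank} of a list is the generic rank of its Jacobian. It equals the transcendence degree of the field generated by the list, so equivalent lists have equal rank. Generic local identifiability means that the list $M$ has rank $|\cE|$ \cite{LH}.

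\begin{lemma}\label{alg}
If every $G_{ij}$ is a rational function of the entries of $M$, the network is generically identifiable. If the list $M$ has rank less than $|\cE|$, it is not.
\end{lemma}
\begin{proof}
In the first case there are polynomials $p,q$ such that $q(M)G_{ij}=p(M)$ whenever $I-G$ is invertible, and $q(M)$ is a nonzero function of $G$. Since each transfer function has a free gain, $q(M(z))\not\equiv0$ for almost all parameters. Any network matrix with the same $M(z)$ satisfies the same identity, and so has the same entry $G_{ij}(z)$.

In the second case, take the parametrization by static gains. By the constant rank theorem, almost every small real $G$ lies on a curve along which $M$ is constant.
\end{proof}

Call an EMP \emph{admissible} if $\cB\cup\cC=\cW$ and every node has an excited ancestor and a measured descendant. The following is essentially the necessary condition of \cite{BGH}.

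\begin{proposition}\label{adm}
If the EMP is not admissible, the list $M$ has rank less than $|\cE|$.
\end{proposition}
\begin{proof}
If $v\notin\cB\cup\cC$, multiplying the edges into $v$ by $\lambda$ and those out of $v$ by $1/\lambda$ preserves $M$. If $v$ has no excited ancestor, or no measured descendant, the edges at $v$ do not appear in $M$.
\end{proof}

\subsection{Cells and their properties}

An edge $j\to i$ is \emph{plain} if it is used by every path from an ancestor of $j$ to a descendant of $i$. No edge of a loop is plain, since paths of length zero are allowed. Let $H$ be the graph formed by the edges that are not plain. The {\bf cells} of the network are the plain edges, each taken alone, and the blocks of $H$, that is, its maximal connected subgraphs without a cut node, directions being ignored. The cells partition $\cE$, and every loop lies in one cell.

Let $\cW_N$ be the node set of a cell $N$. The {\bf induced EMP} $(\cB_N,\cC_N)$ is defined as follows, for $v\in\cW_N$:
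\begin{itemize}
\item $v\in\cB_N$ if $v$ is excited, or some path from an excited node to $v$ has its last edge outside $N$;
\item $v\in\cC_N$ if $v$ is measured, or some path from $v$ to a measured node has its first edge outside $N$.
\end{itemize}
For an admissible EMP, $\cB_N\cup\cC_N=\cW_N$. Both sets are nonempty, as one sees from shortest paths from $\cB$ to $\cW_N$ and from $\cW_N$ to $\cC$.

A \emph{route} from $j$ to $i$ is a sequence
$$j=v_0,\ N_1,\ v_1,\ \dots,\ N_k,\ v_k=i,\qquad k\ge0,$$
in which consecutive cells differ, $v_{l-1}\ne v_l$, and the cell $N_l$ contains a path from $v_{l-1}$ to $v_l$.

\begin{lemma}\label{routes}
Any concatenation of paths chosen in this way along a route is a path. There is exactly one route from $j$ to $i$ if $j$ is an ancestor of $i$, and none otherwise.
\end{lemma}
\begin{proof}
If the concatenation repeated a node, some consecutive edges of it would form a loop. This loop lies in one cell, and hence within one of the chosen paths, which is impossible. Routes are therefore exactly the sequences obtained by cutting paths where the cell changes.

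Two paths from $j$ to $i$ use the same plain edges, by definition. They use them in the same order, since otherwise a plain edge would lie on a loop. The remaining stretches form pairs of paths of $H$ with the same end nodes. Such paths cross the same blocks through the same cut nodes, so the two routes agree.
\end{proof}

We now introduce variables in which the cells decouple. Attach a new indeterminate $g_{ij}$ to each edge $j\to i$, and let $g^N$ be the matrix, indexed by $\cW_N$, of those that belong to $N$. Define
\begin{gather}
R^N=(I-g^N)^{-1},\qquad Q^N_{ij}=R^N_{ij}/R^N_{jj},\\
x^N_v=R^N_{vv}-1,\qquad t_v=1+\sum_{N:\,v\in\cW_N}x^N_v .\label{tv}
\end{gather}
The power series of $R^N$ shows that $Q^N_{ij}\ne0$ exactly when $N$ contains a path from $j$ to $i$, and that $x^N_v\neq0$ exactly when $v$ lies on a loop of $N$. Note also that
\begin{equation}\label{Qinv}
(Q^N)^{-1}=\diag(R^N_{vv})\,(I-g^N).
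\end{equation}
Put $d_v=1$ for $v\in\cC$ and $d_v=t_v$ otherwise. For each edge $j\to i$ of each cell $N$, substitute
\begin{equation}\label{subst}
G_{ij}=\frac{d_i}{d_j}\,\frac{R^N_{ii}}{t_i}\,g_{ij}.
\end{equation}

\begin{lemma}\label{decouple}
Let $\cB\cup\cC=\cW$. The substitution (\ref{subst}) has a rational inverse, and it makes $M$ equivalent to the list
\begin{equation}\label{list}
\begin{aligned}
&Q^N_{uv}&&(N\text{ a cell},\ u\in\cC_N,\ v\in\cB_N),\\
&t_v&&(v\in\cB\cap\cC).
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
We first compute $T$, by the argument that is standard for random walks on free products \cite{Woess}. Let $Q_{ij}=\prod_l Q^{N_l}_{v_lv_{l-1}}$ along the route from $j$ to $i$. Thus $Q_{ii}=1$, and we set $Q_{ij}=0$ if there is no route. Let $S^N$ retain the entries of $Q$ whose route has last cell $N$, the others being zero. Extend $Q^N$ to an $n\times n$ matrix by the identity.

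A route ending with $N$ consists of a route not ending with $N$, followed by one step in $N$. Hence
$$S^N=(Q^N-I)(Q-S^N),$$
that is, $S^N=(I-(Q^N)^{-1})Q$. Since $Q=I+\sum_NS^N$,
$$Q^{-1}=I+\sum_N\big((Q^N)^{-1}-I\big).$$
By (\ref{Qinv}), this matrix has diagonal entries $t_v$, the entry $-R^N_{ii}g_{ij}$ for an edge $j\to i$ of $N$, and zeros elsewhere. With $D=\diag(d_v)$, it therefore equals $\diag(t_v)D^{-1}(I-G)D$, which gives
\begin{equation}\label{TQ}
T_{ij}=\frac{d_i}{d_j}\,t_j\,Q_{ij}.
\end{equation}

From $T$ we now obtain $t_v=T_{vv}$, then $D$, then $Q$. The entry $Q^N_{ij}$ equals $Q_{ij}$ if $N$ contains a path from $j$ to $i$, and is zero otherwise. Finally (\ref{Qinv}) gives $g^N$. Thus $g$ is a rational function of $G$. Both have $|\cE|$ entries, so the substitution is birational.

For $b\in\cB$ and $c\in\cC$, (\ref{TQ}) gives $T_{cb}=Q_{cb}$ if $b\notin\cC$, and $T_{cb}=t_bQ_{cb}$ with $t_b=T_{bb}$ if $b\in\cC$. So $M$ is equivalent to these $Q_{cb}$ together with the $t_v$, $v\in\cB\cap\cC$. By Lemma~\ref{routes}, all factors of such a $Q_{cb}$ belong to (\ref{list}).

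Conversely, let $u\in\cC_N$ and $v\in\cB_N$ be distinct, with $Q^N_{uv}\ne0$. If $v$ is excited, put $b=v$. If not, then $v$ is measured, and we choose $b\in\cB$ whose route to $v$ does not end with $N$. Likewise put $c=u$ if $u$ is measured. If not, then $u$ is excited, and we choose $c\in\cC$ whose route from $u$ does not begin with $N$. Joining the routes gives
$$Q_{cb}=Q_{cu}\,Q^N_{uv}\,Q_{vb}.$$
Each of $Q_{cu}$ and $Q_{vb}$ is either $1$ or a nonzero entry of $Q$ with row in $\cC$ and column in $\cB$. Hence $Q^N_{uv}$ is a rational function of $M$.
\end{proof}

The cells are thus coupled only through the sums $t_v$. An {\bf allocation} is a family of pairwise disjoint sets $Z_N\subseteq\cB\cap\cC$, one for each cell and possibly empty, such that every node of $Z_N$ lies on a loop of $N$. The data of the cell $N$ with the set $Z$ are
$$\cD(N,Z)=\{Q^N_{uv}:u\in\cC_N,\,v\in\cB_N\}\cup\{x^N_v:v\in Z\}.$$
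We call $(N,Z)$ \emph{solvable} if $g^N$ is a rational function of $\cD(N,Z)$. We call it \emph{regular} if the rank of $\cD(N,Z)$ is the number of edges of $N$.

\begin{proposition}\label{reduce}
Let $\cB\cup\cC=\cW$.
\begin{enumerate}
\item[(a)] If some allocation makes every $(N,Z_N)$ solvable, then $G$ is a rational function of $M$.
\item[(b)] The list $M$ has rank $|\cE|$ if and only if some allocation makes every $(N,Z_N)$ regular.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Say that $N$ waits for $N'\ne N$ if a node of $Z_N$ lies on a loop of $N'$. Both cells are then blocks of $H$. This relation has no cycle: the nodes witnessing a cycle of distinct cells would be distinct, because the $Z_N$ are disjoint, and we would obtain a cycle in the forest of blocks and cut nodes of $H$.

Treat each cell after those for which it waits. For $v\in Z_N$,
$$x^N_v=t_v-1-\sum_{N'\ne N}x^{N'}_v,$$
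and the nonzero terms of the sum belong to cells already treated. By Lemma~\ref{decouple} and induction, $\cD(N,Z_N)$ is a rational function of $M$. So is $g^N$, and finally so is $G$.

(b) The pair $(N,Z)$ is regular exactly when $g^N$ is algebraic over $\cD(N,Z)$. The induction just given, with algebraic functions in place of rational ones, proves the ``if'' part.

Conversely, suppose that (\ref{list}) has rank $|\cE|$, and choose $|\cE|$ of its members whose Jacobian determinant with respect to $g$ is nonzero. Expand this determinant by linearity in the rows $\nabla t_v=\sum_N\nabla x^N_v$. Some term is nonzero. In that term each chosen row $\nabla t_v$ has been replaced by a single nonzero row $\nabla x^N_v$, and we put $v$ in $Z_N$. This defines an allocation. The columns of that term which belong to a cell $N$ are independent, and their nonzero entries lie in rows coming from $\cD(N,Z_N)$. Hence $(N,Z_N)$ is regular.
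\end{proof}

\section{Necessary and sufficient conditions for identification of interconnected loops}\label{NSC}

\subsection{Networks without parallel paths}

We start with the case in which there is at most one path from any node to any other, and we say that such a network has \emph{no parallel paths}. It may have any number of loops, and a node may lie on any number of them.

\begin{lemma}\label{cactus}
In a network without parallel paths, the cells are the loops and the edges that lie on no loop.
\end{lemma}
\begin{proof}
If $j\to i$ lies on no loop, a path ending at $j$ is disjoint from a path starting at $i$. The unique path from an ancestor of $j$ to a descendant of $i$ therefore uses this edge, so the edge is plain. Every block $N$ of $H$ is thus a connected union of loops, and is strongly connected.

Let $L$ be a loop of $N$. No path joins two distinct nodes of $L$ while avoiding its edges and its other nodes. Hence, for a node $w$ of $N$ outside $L$, all paths from $L$ to $w$ leave $L$ at one node $a(w)$, and all paths from $w$ to $L$ first meet $L$ at that same node. The node $a(w)$ is constant on each connected component of $N$ with the nodes of $L$ removed, and it separates that component from the rest of $L$. Since $N$ has no cut node, $N=L$.
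\end{proof}

Let the loop $L$ be a cell. An edge $j\to i$ of $L$ is a \emph{switch} if $j\in\cC_L$ and $i\in\cB_L$. For an admissible EMP we have the following property.

\smallskip
\noindent$(\ast)$ \emph{Every walk of positive length along $L$ from a node of $\cC_L$ to a node of $\cB_L$ contains a switch.}
\smallskip

\noindent Indeed, take the last edge of the walk whose tail is in $\cC_L$. In particular, $L$ has a switch. We call $L$ \emph{deficient} if it has only one.

\begin{theorem}\label{uni}
A network without parallel paths is generically identifiable if and only if (i) the EMP is admissible, and (ii) one can choose on each deficient loop a node of $\cB\cap\cC$, with no node chosen twice.
\end{theorem}
\begin{proof}
By Proposition~\ref{adm} and Lemma~\ref{alg} we may assume (i). A cell $N$ consisting of one edge $j\to i$ is solvable, because $j\in\cB_N$, $i\in\cC_N$ and $Q^N_{ij}=g_{ij}$.

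Number the nodes of a loop $L$ as $1,\dots,k$, in order, so that $k\to1$ is a switch. Let $P$ be the product of the $g_{ij}$ around $L$, and put $\phi_1=1$ and $\phi_i=g_{i,i-1}\cdots g_{21}$. Then
\begin{equation}\label{loopQ}
x^L_v=\frac{P}{1-P},\qquad
Q^L_{uv}=\begin{cases}\phi_u/\phi_v,&u\ge v,\\ P\phi_u/\phi_v,&u<v.\end{cases}
\end{equation}

\emph{Proof of sufficiency.} Allocate to each deficient loop its chosen node $v$. Then $x^L_v$ gives $P$. A loop that is not deficient has a second switch $j\to j+1$, and the ratio used in \cite{MGB} gives
$$P=\frac{Q^L_{k1}\,Q^L_{j,j+1}}{Q^L_{j1}\,Q^L_{k,j+1}}.$$
In both cases we also have $\phi_u=Q^L_{u1}$ for $u\in\cC_L$, and $\phi_v=\phi_k/Q^L_{kv}$ for $v\in\cB_L$. All the $\phi_i$ are thus known, and so are $g_{i+1,i}=\phi_{i+1}/\phi_i$ and $g_{1k}=P/\phi_k$. Every cell is solvable, and we conclude by Proposition~\ref{reduce}(a) and Lemma~\ref{alg}.

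\emph{Proof of necessity.} By Lemma~\ref{alg} and Proposition~\ref{reduce}(b), some allocation makes every cell regular. If $L$ is deficient, $(\ast)$ gives $u\ge v$ for all $u\in\cC_L$ and $v\in\cB_L$. By (\ref{loopQ}), $g_{1k}$ does not appear in $\cD(L,\emptyset)$. Hence $Z_L\ne\emptyset$. These sets are disjoint, which proves (ii).
\end{proof}

For a network that consists of one loop, the induced EMP is the EMP itself, and Theorem~\ref{uni} becomes the main theorem of \cite{MGB}. For a tree, (ii) is void and we recover the condition of \cite{BGH}.

\subsection{Networks with flat cells}\label{flat}

We now allow parallel paths, and loops that share edges. For a cell $N$ and a set $Z$ of its nodes, the {\bf diagram} $\Gamma(N,Z)$ is the undirected bipartite graph with:
\begin{itemize}
\item a black vertex $v^-$ and a white vertex $v^+$ for each node $v$, representing its summing point and its pick-off point;
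\item an edge $j^+i^-$ for each edge $j\to i$ of $N$;
\item an edge $v^-v^+$, called a link, for each node $v\notin Z$;
\item a pendant edge, called a leg, at $v^-$ for each $v\in\cB_N$, and at $v^+$ for each $v\in\cC_N$.
\end{itemize}
The cell is {\bf flat} if $\Gamma(N,\emptyset)$ can be drawn in a disc without crossings, with the free ends of the legs on the boundary. We fix any such drawing, and obtain $\Gamma(N,Z)$ from it by erasing links.

Flatness often follows from the graph alone. Suppose that $N$ is drawn in a disc without crossings and with all nodes on the boundary. Suppose also that, turning around any node inside the disc, one meets all its incoming edges before all its outgoing edges, or the reverse. Each node can then be split into two neighbouring points of the boundary, with legs drawn outwards, so $N$ is flat for every EMP. Such drawings exist for:
\begin{itemize}
\item a single edge, or a cycle with arbitrary edge directions;
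\item a loop with any number of non-crossing chords, provided that no node both sends and receives a chord;
\item any subgraph of these.
\end{itemize}
Every cell lies in a block of the whole graph. Hence all cells are flat when those blocks are of the listed types, as in any orientation of a cactus graph. By Lemma~\ref{cactus}, they are also flat in any network without parallel paths.

A \emph{strand} is a walk in the drawing that takes the sharpest right turn at each black vertex and the sharpest left turn at each white vertex. It either runs from boundary to boundary or is closed. Following \cite{Post}, we call the drawing {\bf reduced} if:
\begin{itemize}
\item no strand is closed;
\item no strand uses an edge twice, links and legs included;
\item no two strands pass through two common edges in the same order.
\end{itemize}

We recall what is known about this notion. Let $\Gamma$ be a bipartite graph drawn in a disc without crossings, whose boundary vertices are white and have degree one. Assume that every internal vertex has degree at least two and is connected to the boundary. Assume also that $\Gamma$ has a \emph{matching}, that is, a set of edges covering each internal vertex exactly once.

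Give the edges nonzero complex weights. For a set $J$ of boundary vertices, let $\Delta_J$ be the sum of the products of the weights over the matchings that cover exactly $J$ on the boundary. A \emph{gauge transformation} multiplies all weights at an internal vertex by a nonzero constant. The \emph{boundary measurement map} sends the gauge class of the weights to the point $(\Delta_J)_J$ of projective space.

\begin{proposition}[\cite{Post,MS,Speyer,FWZ}]\label{plabic}
Under these assumptions the following hold.
\begin{enumerate}
\item[(a)] Let $K$ be the matrix of weights, with rows indexed by black vertices and columns by white vertices. After a fixed change of signs of its entries, each $\Delta_J$ is the maximal minor of $K$ on the internal columns and the columns in $J$.
\item[(b)] If $\Gamma$ is reduced, the boundary measurement map is injective.
\item[(c)] If $\Gamma$ is not reduced, the image of this map has smaller dimension than the space of gauge classes.
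\end{enumerate}
\end{proposition}

Part (a) is \cite[Theorem~2]{Speyer} in its weighted form. The strand conditions characterize reduced graphs by \cite[Theorem~13.2]{Post}, and (b) is then \cite[Propositions~5.14 and 7.6]{MS}, which extend \cite[Theorem~12.7]{Post} to complex weights.

Part (c) follows from the cited results in this way. By \cite[Proposition~7.4.9]{FWZ}, local moves turn $\Gamma$ into a graph with a face bounded by two edges. The moves preserve the number $f$ of faces and the dimension of the image \cite[Section~12]{Post}, and the gauge classes form a space of dimension $f-1$. If the two corners of that face have different colours, the $\Delta_J$ depend on its two weights only through their sum. If they have the same colour, both sides are subdivided to make the graph bipartite, and the four weights enter all $\Delta_J$ through one common factor. In either case the alternating product of the weights around the face, which is gauge invariant, can be varied without moving the image point.

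The next lemma connects these facts with the data of a cell.

\begin{lemma}\label{cell}
Let the EMP be admissible, let $N$ be flat, and let $Z\subseteq\cB\cap\cC$ consist of nodes on loops of $N$. If $\Gamma(N,Z)$ is reduced, then $(N,Z)$ is solvable. Otherwise $(N,Z)$ is not regular.
\end{lemma}
\begin{proof}
\emph{Step 1: the diagram and its weights.} If $v\in Z$, then $v^-$ has a leg and an edge coming from a loop. If $v\notin Z$, then $v^-$ has its link and, since $v$ has an excited ancestor, also a leg or an edge coming from $N$. So $v^-$ has degree at least two, and dually so has $v^+$. Every vertex is connected to a leg, because $\cB_N\cup\cC_N=\cW_N$ and the nodes of $Z$ have both legs.

Subdivide each leg at a vertex $v^+$ by a black vertex, and colour all boundary vertices white. This does not affect reducedness. Gauge transformations scale the rows and the internal columns of the signed matrix $K$, and they bring it to the form
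\begin{equation}
K=\begin{bmatrix}A^\circ&-B_N&0\\ C_N&0&-I\end{bmatrix}.
\end{equation}
Here $B_N$ and $C_N$ are the selection matrices of the induced EMP, and the first block column is the internal one. The matrix $A^\circ$ has a free entry for each edge of $N$, a free diagonal entry for each $v\notin Z$, and zeros elsewhere. The gauge transformations that preserve this form scale the rows $v\notin\cB_N$ and the columns $v\notin\cC_N$ of $A^\circ$.

\emph{Step 2: the boundary measurement.} Let $A$ be $A^\circ$ with its diagonal entries at $Z$ replaced by $1$. It is generically invertible, and we put $M_N=C_NA^{-1}B_N$. Define $r'_v=r_v+y_v$ for $v\in Z$, and $r'_v=r_v$ for the other $v\in\cB_N$. A vector $(w,r,y)$ lies in the kernel of $K$ exactly when
\begin{equation}\label{ker}
Aw=B_Nr',\qquad y=C_Nw.
\end{equation}
In particular the internal columns of $K$ are independent, so row operations reduce $K$ to
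$\left[\begin{smallmatrix}I&*\\0&\Lambda\end{smallmatrix}\right]$.
By (\ref{ker}),
$$\ker\Lambda=\{(r,y):y=M_Nr'\}.$$
This is the graph of $M_N$ up to a fixed invertible linear change of coordinates. It has dimension $|\cB_N|$, so $\Lambda$ has full row rank $|\cC_N|$. Some maximal minor of $K$ containing the internal columns is therefore nonzero, and the diagram has a matching. Thus Proposition~\ref{plabic} applies. By its part (a), the $\Delta_J$ are proportional to the maximal minors of $\Lambda$, which are the Pl\"ucker coordinates of its row space. Their ratios form a list equivalent to $M_N$.

\emph{Step 3: coordinates on the gauge classes.} Write $A=\diag(A_{vv})(I-g^N)$ and $\rho_v=R^N_{vv}/A_{vv}$. Then
$$A^{-1}=Q^N\diag(\rho_v),\qquad (A^{-1})_{vv}=\rho_v.$$
The entries of $g^N$ and the $\rho_v$, $v\notin Z$, are birational coordinates for $A$. For $v\in Z$ we have $\rho_v=1+x^N_v$.

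Each node $v\notin\cB_N\cap\cC_N$ carries exactly one of the remaining gauge scalings. It rescales $\rho_v$ and no other $\rho_u$. A generic gauge class therefore has a unique representative with $\rho_v=1$ at all these nodes. With $Y=(\cB_N\cap\cC_N)\setminus Z$, the classes thus have birational coordinates $g^N$ and $\rho_Y=(\rho_v)_{v\in Y}$.

The entries of $M_N$ are the $Q^N_{uv}\rho_v$ with $u\in\cC_N$ and $v\in\cB_N$. They include $\rho_v$ for $v\in Y\cup Z$. Hence $M_N$ is equivalent to the list $(\cD(N,Z),\rho_Y)$.

\emph{Step 4: conclusion.} Suppose that the diagram is reduced. By Proposition~\ref{plabic}(b), the map
$$(g^N,\rho_Y)\mapsto(\cD(N,Z),\rho_Y)$$
is generically injective over $\mathbb C$, and hence birational onto its image. Fixing $\rho_Y$ at generic constants expresses $g^N$ as a rational function of $\cD(N,Z)$.

If the diagram is not reduced, the Jacobian of this map does not have full column rank, by Proposition~\ref{plabic}(c). Since $\cD(N,Z)$ does not involve $\rho_Y$, the pair $(N,Z)$ is not regular.
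\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
A network whose cells are all flat is generically identifiable if and only if (i) the EMP is admissible, and (ii) there is an allocation for which every diagram $\Gamma(N,Z_N)$ is reduced. When these conditions hold, $G$ is a rational function of $M$. When they fail, the network is not even generically locally identifiable.
\end{theorem}
\begin{proof}
\emph{Proof of sufficiency.} By Lemma~\ref{cell}, every $(N,Z_N)$ is solvable. Proposition~\ref{reduce}(a) shows that $G$ is a rational function of $M$, and Lemma~\ref{alg} gives generic identifiability.

\emph{Proof of necessity.} If (i) fails, the list $M$ has rank less than $|\cE|$ by Proposition~\ref{adm}. Suppose that (i) holds and (ii) fails. By Lemma~\ref{cell}, every allocation leaves some cell that is not regular. By Proposition~\ref{reduce}(b), the rank is again less than $|\cE|$. In both cases the network is not generically locally identifiable and, by Lemma~\ref{alg}, not generically identifiable.
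\end{proof}

\subsection{Checking the conditions and choosing an EMP}

Condition (ii) does not require a search through all allocations.

\begin{corollary}\label{algo}
Whether all cells are flat and, if they are, whether the network is generically identifiable can be decided in polynomial time.
\end{corollary}
\begin{proof}
Admissibility, the cells and the induced EMPs are found by graph searches. A cell is flat exactly when its diagram, with the free ends of all legs joined to one new vertex, is planar. Reducedness is checked by tracing the strands.

Assume that the EMP is admissible. Plain edges are solvable, as in the proof of Theorem~\ref{uni}. Root each tree of blocks of $H$ at a block, and work from the leaves upwards. Let $p$ be the cut node that joins the current block $N$ to its parent, if it has one. Give $N$ all unallocated nodes of $\cB\cap\cC$ on its loops, except $p$. If the diagram is not reduced, add $p$, provided that $p$ is an unallocated node of $\cB\cap\cC$ on a loop of $N$. If this is impossible or does not make the diagram reduced, stop.

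By Lemma~\ref{cell}, reducedness is equivalent to solvability, and so is preserved when $Z$ grows. It follows by induction that whenever the procedure gives $p$ to $N$, so does every allocation satisfying (ii). Hence the procedure stops early only if (ii) fails. Otherwise it produces the required allocation.
\end{proof}

A valid EMP is \emph{minimal} if its cardinality $|\cB|+|\cC|$ is as small as possible. For loops joined at nodes, this cardinality can be read from the graph.

\begin{corollary}\label{minimal}
Consider a strongly connected network without parallel paths and with at least two loops. Let $\ell$ be the number of nodes that have only one neighbour. Then a minimal EMP has cardinality $n+\ell$.
\end{corollary}
\begin{proof}
A node $u$ with a single neighbour $v$ forms a loop of two nodes with $v$, and $v$ has other neighbours. If $u\notin\cB\cap\cC$, this loop is deficient, and Theorem~\ref{uni} requires $v$ to be chosen for it and for no other loop. Each of the $\ell$ nodes thus accounts for a different node of $\cB\cap\cC$, and $|\cB|+|\cC|\ge n+\ell$.

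Conversely, the loops are the blocks of the graph. Call a loop terminal if only one of its nodes is shared with other loops. In each terminal loop, excite the successor of the shared node and measure its predecessor. These two nodes coincide in exactly $\ell$ loops. Give every remaining node one role, chosen arbitrarily. This EMP is admissible and has cardinality $n+\ell$.

The part of the network attached to a loop $L$ at a shared node contains a terminal loop, so every shared node of $L$ belongs to $\cB_L\cap\cC_L$. In a terminal loop, both edges at the shared node are therefore switches. Any other loop has at least two shared nodes, and hence two switches by $(\ast)$. No loop is deficient, so the EMP is valid.
\end{proof}

We close with three examples. First, take two loops with one common node. Excite that node and measure all nodes. Each loop taken alone satisfies the conditions of \cite{MGB}. However, both are deficient and only one node is available to them, so the EMP is not valid.

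Second, take the loop $1\to2\to3\to4\to1$ and an extra edge $5\to4$, with $\cB=\{1,2,5\}$ and $\cC=\{3,4\}$. The loop taken alone violates the conditions of \cite{MGB}. Here node $4$ inherits an excitation, so $3\to4$ and $4\to1$ are both switches and the EMP is valid. The necessity part of the theorem of \cite{MGB} should therefore be read as a statement about excitations and measurements on the loop itself.

Third, take the loop $1\to2\to\dots\to6\to1$, drawn clockwise, with the chord $1\to4$. This is a single flat cell with two overlapping loops. Table~\ref{tab} lists the strands for $\cB=\{2,6\}$ and $\cC=\{1,3,4,5\}$. The diagram is reduced, so this EMP is valid, and it is minimal because its cardinality is $n$. Now let node $1$ be excited instead of measured. The strand from $y_5$ then continues through $1^+$ to $y_3$. Both it and the strand from $r_6$ pass through $5^+6^-$ and later through $2^+3^-$. There is no node to allocate, so this EMP is not valid, although it provides nine transfer functions for seven unknowns.

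\begin{table}[h]
\centering
\caption{Strands of the third example. The ends of the legs at $v^-$ and $v^+$ are denoted $r_v$ and $y_v$.}
\label{tab}
\begin{tabular}{clc}
\toprule
start & vertices visited & end\\
\midrule
$y_1$ & $1^+\,2^-\,2^+\,3^-\,3^+$ & $y_3$\\
$r_2$ & $2^-\,1^+\,4^-\,4^+$ & $y_4$\\
$y_3$ & $3^+\,4^-\,1^+\,1^-\,6^+\,6^-$ & $r_6$\\
$y_4$ & $4^+\,5^-\,5^+$ & $y_5$\\
$y_5$ & $5^+\,6^-\,6^+\,1^-\,1^+$ & $y_1$\\
$r_6$ & $6^-\,5^+\,5^-\,4^+\,4^-\,3^+\,3^-\,2^+\,2^-$ & $r_2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{concl}

The valid EMPs of every network with flat cells have been characterized by conditions on the graph that can be tested in polynomial time. Each cell inherits excitations and measurements from the others, each node that is both excited and measured serves at most one cell, and the resulting diagrams must be reduced. Without parallel paths, this amounts to giving each deficient loop its own such node.

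The criterion does not cover cells that are not flat, such as three parallel branches that each contain an inner node. For networks with such cells, Proposition~\ref{reduce} still reduces local identifiability exactly to the individual cells, but we do not have a graph criterion for those cells.

\end{document}
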